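\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathcal H}\newcommand{\CC}{\mathcal C}\newcommand{\KK}{\mathcal K}
\newcommand{\VV}{\mathcal V}\newcommand{\FF}{\mathcal F}\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}\newcommand{\bxi}{\boldsymbol\xi}
\DeclareMathOperator{\lin}{lin}\DeclareMathOperator{\Id}{Id}
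\DeclareMathOperator{\var}{var}\DeclareMathOperator{\cov}{cov}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Cone-Valued Linear Time Series with Martingale Innovations:\\ Long Memory and a Sharp Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile functions, densities and covariance operators lie in convex cones. For linear processes with independent innovations, this is known to exclude Gaussian shocks and fractional filters, except along the linear subspace contained in the cone. We study the same model with stationary martingale difference innovations. Suppose that a Gaussian linear process in a Hilbert space has almost surely finite size relative to its mean, in the order defined by the cone, and that the relative variance of its $k$-step forecast is $O(1/\log k)$. We show that, whenever its innovation scale is below an explicit constant, there is a stationary ergodic process that lies in the cone almost surely and has exactly the same mean, filter and innovation covariance. Under smoothness conditions, this covers operator-valued and cyclical long memory of every order $d<1/2$. The logarithmic rate is sharp. If scalar coefficients have nonincreasing magnitudes and the tail sums of their squares are not $O(1/\log k)$, then for almost every choice of signs all variation is confined to the linear subspace. The construction rests on a dimension-free bound: if the forecasts of a model with independent symmetric innovations violate the constraint with probability $\delta$, then shrinking the innovations by an average proportion of at most $4\delta$ removes all violations.
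\end{abstract}

\section{Introduction}\label{sec_intro}
Much of the theory of linear time series rests on the requirement that the innovations be unpredictable in mean. Under this martingale difference condition the optimal forecasts are linear, and many of the classical limit theorems hold without independence \citep{Hannan1973,PhillipsSolo1992,DedeckerEtAl2011}. Linear models are also the basis of functional time series analysis \citep{Bosq2000}, including its long-memory theory \citep{LiEtAl2020}. There is growing interest in serial dependence and persistence when the observations are distributions or other constrained objects \citep{ZhangEtAl2022,SeoXuShang2026}. It is therefore important to know which linear models such data can follow.

\citet{Beare2017} showed that densities cannot follow a linear stochastic trend. \citet{Seo2026} obtained an exact criterion for a stationary linear process with independent innovations to remain in a closed convex cone, and its consequences are severe. Gaussian innovations, however small, can move the process only along the linear subspace contained in the cone. So can a scalar filter that is not absolutely summable, and so can the leading term of a fractional operator filter, whatever the innovation law. For quantile functions this leaves only shifts of location. For densities and covariance operators it leaves nothing. That paper gives a sufficient summability condition for dependent innovations and leaves their general treatment open.

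Dependence is known to help for special filters. The walk of \citet{HammondSheffield2013} copies a randomly chosen past increment, so its increments are bounded and follow a long-memory autoregression with martingale difference errors. \citet{GiraitisEtAl2018} construct nonnegative long-memory solutions of integrated ARCH equations. In continuous time, \citet{Alfonsi2025} and \citet{AbiJaberEtAl2025} construct finite-dimensional Volterra processes in convex sets, and the latter authors leave matrix kernels for further research. All these constructions use a positivity property of a scalar filter, namely nonnegative autoregressive weights or a kernel that preserves nonnegativity. They do not say which filters are possible in general.

We show that no positivity property is needed. What matters is the rate at which forecasts lose their variance as the horizon $k$ grows. Consider a Gaussian model of finite size relative to its mean. If this rate is $O(1/\log k)$ and the scale is small enough, the model has an exactly admissible counterpart with the same second-order structure. For scalar filters with prescribed nonincreasing magnitudes and typical signs, the rate is necessary as well as sufficient. In terms of coefficient size, the boundary moves from absolute summability under independence to the order $j^{-1/2}(\log j)^{-1}$. Every stationary fractional filter lies on the admissible side, while some filters with a continuous positive spectral density do not.

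Throughout, $\CC$ is a closed convex cone in a real separable Hilbert space $\HH$. For a mean $\mu\in\CC$ and bounded linear operators $a_j$ on $\HH$, the model is
\begin{equation}\label{eq_linear}
X_t=\mu+\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad t\in\ZZ .
\end{equation}
Section~\ref{sec_damping} bounds the cost of enforcing the constraint, Section~\ref{sec_gaussian} constructs the counterparts of Gaussian models, and Section~\ref{sec_threshold} shows that the rate is sharp. Section~\ref{sec_examples} treats the principal examples. The proofs are in Appendix~\ref{app_proofs}.

\section{Admissibility through damped innovations}\label{sec_damping}
\subsection{Geometry and the martingale model}
Let $\CC^*=\{h\in\HH:\ip hx\ge0\text{ for all }x\in\CC\}$ be the dual cone. The lineality space $\lin(\CC)=\CC\cap(-\CC)$ is the orthogonal complement of $\CC^*$. Following \citet[Section~7]{Seo2026}, we measure the size of $v\in\HH$ relative to the mean by the gauge
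\[
p_\mu(v)=\sup_{h\in\CC^*_\mu}|\ip hv|,\qquad \CC^*_\mu=\{h\in\CC^*:\ip h\mu\le1\}.
\]
For $w>0$, the bipolar theorem shows that $p_\mu(v)\le w$ if and only if $w\mu+v$ and $w\mu-v$ both lie in $\CC$. For self-adjoint operators, $\Gamma\preceq\Gamma'$ means that $\Gamma'-\Gamma$ is nonnegative. We abbreviate independent and identically distributed to i.i.d.

\begin{definition}\label{def_model}
A \emph{martingale model} is a process \eqref{eq_linear} whose innovations are strictly stationary and square integrable, and satisfy $\sum_{j\ge0}\E\norm{a_j\varepsilon_0}^2<\infty$ and
\[
\E(\varepsilon_t\mid\FF_{t-1})=0,\qquad \FF_t=\sigma(\varepsilon_s:s\le t).
\]
It is \emph{admissible} if $X_t\in\CC$ almost surely. It is \emph{causal} if $\varepsilon_t$ is a fixed measurable function of $(\zeta_t,\zeta_{t-1},\ldots)$ for some i.i.d.\ sequence $\{\zeta_t\}$, and $\E(\varepsilon_t\mid\zeta_s,\,s<t)=0$.
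\end{definition}
The series in \eqref{eq_linear} converges in mean square. Causal models are ergodic, but ergodicity is not assumed in any of our negative results. In every martingale model the optimal forecasts are
\begin{equation}\label{eq_forecast}
\E(X_{t+k}\mid\FF_t)=\mu+\sum_{j\ge0}a_{j+k}\varepsilon_{t-j},\qquad k\ge0 .
\end{equation}
Conditional expectations of $\CC$-valued elements lie in $\CC$. An admissible model must therefore keep all these forecasts in the cone, and each shock has infinitely many constraints to respect.

\subsection{The cost of enforcing the constraint}
We start from a model with i.i.d.\ innovations $\xi_t$, which need not be admissible, and ask how far its innovations must be altered.

\begin{theorem}[Damping bound]\label{thm_damping}
Let $\{\xi_t\}$ be i.i.d., symmetric and square integrable, with $\sum_{j\ge0}\E\norm{a_j\xi_0}^2<\infty$, and put
\[
\delta=\PP\Bigl(\mu+\sum_{j\ge0}a_{j+k}\xi_{-j}\notin\CC\text{ for some }k\ge0\Bigr).
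\]
\begin{enumerate}[label=(\roman*)]
\item There is a measurable function $f$ with values in $[0,1]$, even in its first argument, such that
\[
\sigma_t=f(\xi_t,\xi_{t-1},\ldots),\qquad \varepsilon_t=\sigma_t\xi_t
\]
define an admissible causal martingale model, and $\E(1-\sigma_t)\le4\delta$.
\item If $a_j=b_j\Id$, where $b_j>0$ and the ratios $b_{j+1}/b_j$ are nondecreasing and at most one, then
$\delta\le2\,\PP(\mu+\sum_{j\ge0}b_j\xi_{-j}\notin\CC)$.
\end{enumerate}
\end{theorem}
The constants do not depend on the cone, the dimension, the filter or the innovation law. Part~(ii) covers first-order autoregressions with a coefficient in $(0,1)$ and the fractional filter $(1-L)^{-d}$ with $0<d<1/2$, where $L$ is the lag operator. For these filters, the average damping is at most eight times the probability that the unconstrained model produces an invalid observation at a single date.

The underlying rule is simple. Starting from rest, accept a shock if both it and its negative would leave every forecast in the cone, and discard it otherwise. The resulting innovations are the average of two i.i.d.\ sequences with the original law, so convexity controls the chance of discarding. The stationary multiplier $\sigma_t$ is a limit of averages of this rule over starting dates. \citet{SmirnovVershynin2026} discard steps to keep a random walk in a convex body, with a bound based on Fisher information. The device of writing a process of reduced volatility as an average of two undamped ones is familiar from \citet{Hajek1985}.

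\section{Admissible counterparts of Gaussian models}\label{sec_gaussian}
Let $\{\xi_t\}$ now be i.i.d.\ centred Gaussian elements with covariance operator $\Sigma$, and suppose that $\sum_{j\ge0}\E\norm{a_j\xi_0}^2<\infty$. Define
\[
Y_t=\sum_{j\ge0}a_j\xi_{t-j},\qquad
\tau_k=\sup_{h\in\CC^*_\mu}\sum_{j\ge k}\norm{\Sigma^{1/2}a_j^*h}^2 .
\]
Thus $\tau_k$ is the largest variance of the $k$-step forecast, relative to the mean, over the directions that define the cone. Unless $Y_t\in\lin(\CC)$, the process $\mu+\lambda Y_t$ is inadmissible for every $\lambda>0$ \citep[Theorem~2]{Seo2026}. The next theorem shows that its second-order structure can nevertheless be retained.

\begin{theorem}[Exact second-order counterpart]\label{thm_gaussian}
Suppose that $p_\mu(Y_0)<\infty$ almost surely and that, for some $A>0$,
\begin{equation}\label{eq_log}
\tau_k\le A/\log(k+2)\qquad(k\ge0).
\end{equation}
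Then $\bar p=\E\,p_\mu(Y_0)$ is finite. For every $0<\lambda\le(2\bar p+10A^{1/2})^{-1}$, there is an admissible causal martingale model with mean $\mu$, filter $\{a_j\}$ and innovation covariance exactly $\lambda^2\Sigma$. It can be constructed jointly with $\{\xi_t\}$ so that
\begin{equation}\label{eq_coupling}
\E\Bigl\{\sum_t\ip{h_t}{X_t-\mu-\lambda Y_t}\Bigr\}^2
\le17\cdot2^{-\{1/(2\lambda)-\bar p\}^2/(4A)}\,\var\Bigl\{\sum_t\ip{h_t}{\lambda Y_t}\Bigr\}
\end{equation}
for every finite collection $\{h_t\}\subset\HH$.
\end{theorem}
The admissible process has the same autocovariance operators as $\mu+\lambda Y_t$. By \eqref{eq_forecast}, it also has the same forecasting formula and the same forecast error covariances. By \eqref{eq_coupling}, every linear statistic is close to its Gaussian version. The relative error is exponentially small in $\lambda^{-2}$, uniformly in the sample size.

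The first hypothesis concerns a single date and is usually a smoothness condition; see Section~\ref{sec_examples}. Condition \eqref{eq_log} is the only restriction on persistence. Some bound on $\lambda$ is unavoidable in general: the integral of a bounded function against a random density has a variance no larger than the squared bound.

\section{Restrictions from persistence}\label{sec_threshold}
\subsection{The logarithmic threshold}
Condition \eqref{eq_log} enters our construction through a union bound over forecast horizons, so one might expect a better construction to avoid it. We show that none can. To state an explicit case, recall the Rudin--Shapiro polynomials \citep{Rudin1959}, defined by $P_0=Q_0=1$ and
\[
P_{r+1}(z)=P_r(z)+z^{2^r}Q_r(z),\qquad Q_{r+1}(z)=P_r(z)-z^{2^r}Q_r(z).
\]
The Rudin--Shapiro signs are the sequence in $\{-1,1\}$ whose first $2^r$ terms are the coefficients of $P_r$, for every $r$.

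\begin{theorem}[Sharp threshold]\label{thm_threshold}
Let $c_0\ge c_1\ge\cdots\ge0$ be square summable, and put $T_k=\sum_{j\ge k}c_j^2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\sup_{k\ge2}T_k\log k<\infty$. Let $|b_j|\le c_j$, and let $\xi_0$ be a centred Gaussian element with covariance $\Sigma$ and $p_\mu(\xi_0)<\infty$ almost surely. For all sufficiently small $\lambda>0$, there is an admissible causal martingale model with mean $\mu$, filter $a_j=b_j\Id$ and innovation covariance $\lambda^2\Sigma$.
\item Suppose that $\sup_{k\ge2}T_k\log k=\infty$. Let $\{s_j\}$ be the Rudin--Shapiro signs, or any sign sequence outside a null set for fair coin tossing that depends only on $\{c_j\}$. Then every admissible martingale model with filter $a_j=s_jc_j\Id$ has $\varepsilon_t\in\lin(\CC)$, and hence $X_t\in\mu+\lin(\CC)$, almost surely.
\end{enumerate}
\end{theorem}
If $\mu\notin\lin(\CC)$, we may take $\xi_0$ in part~(i) to be a standard normal multiple of $\mu$. Hence, for every cone that is not a subspace and almost every choice of signs, the filter $s_jc_j\Id$ permits admissible variation outside $\lin(\CC)$ \emph{if and only if} $T_k=O(1/\log k)$. Part~(ii) allows any mean, any innovation scale and any form of conditional heteroskedasticity.

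When $c_j=j^{-1/2}(\log j)^{-\beta}$ for large $j$, the series \eqref{eq_linear} is defined for $\beta>1/2$, and the threshold is $\beta\ge1$. Particular signs can do better. For example, Theorem~\ref{thm_damping}(ii) accommodates every square-summable positive sequence with nondecreasing ratios. The condition is thus exact for typical signs, and for all signs simultaneously, but is not necessary for each individual filter.

The obstruction in part~(ii) has the following source. With irregular signs, the forecasts at $n$ neighbouring horizons respond to past shocks in nearly orthogonal ways. Their minimum should then lie about $(\log n)^{1/2}$ standard deviations below the mean. The difficulty is that the volatility may adapt to the forecasts in order to prevent this. We handle the adaptation with an exponential potential, a tool used in balancing games by \citet{Spencer1977}.

\begin{example}[An obstruction without long memory]\label{ex_short}
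Put $N_l=2^{8^l}$ and
\[
b(z)=\sum_{j\ge0}b_jz^j=2+\sum_{l\ge1}2^{-l}N_l^{-1/2}P_{8^l}(z).
\]
The coefficients have the Rudin--Shapiro signs and nonincreasing magnitudes. Since $|P_r|\le2^{(r+1)/2}$ on the closed unit disc, $b$ is continuous there and $|b-2|\le\sqrt2$. The filter is therefore invertible, and its spectral density is continuous and strictly positive. However, $T_{N_l/2}\ge4^{-l}/2$, so $T_k\log k$ is unbounded.

Apply Theorem~\ref{thm_threshold}(ii) to the Wold representation. It shows that no nonconstant, nonnegative, strictly stationary process with spectral density proportional to $|b|^2$ has a linear optimal one-step predictor. Nonnegative processes with such a spectrum do exist: take a constant plus a cosine with random frequency and phase, as in \citet[Section~6.1]{BorichevEtAl2017}.
\end{example}

\subsection{The role of conditional heteroskedasticity}
The models of Theorem~\ref{thm_gaussian} have innovations whose size depends on the past. The next result shows what is lost without this feature. Write $x^-=\max(-x,0)$.

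\begin{proposition}[Limits of stable volatility]\label{prop_stable}
Consider an admissible martingale model, and let $h\in\CC^*$.
\begin{enumerate}[label=(\roman*)]
\item If $a_j=b_j\Id$ and $\E(|\ip h{\varepsilon_t}|\mid\FF_{t-1})\ge c$ almost surely for a constant $c>0$, then $\sum_{j\ge0}|b_j|\le2\ip h\mu/c$.
\item If the innovations are i.i.d., then for arbitrary operators $a_j$,
\[
\sum_{k\ge1}\bigl\{\cov(\ip h{X_0},\ip h{X_k})\bigr\}^-\le\ip h\mu^2/2 .
\]
\end{enumerate}
\end{proposition}
By H\"older's inequality, the hypothesis of part~(i) holds when $\ip h{\varepsilon_t}$ has a constant positive conditional variance and a bounded conditional fourth moment. Estimation theory that assumes these two conditions cannot apply to a constrained direction with a non-summable scalar filter. Part~(ii) shows that, under independence, no choice of operator coefficients produces cyclical long memory in a constrained direction. Example~\ref{ex_cyclical} below produces it with martingale innovations.

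\section{Long memory in the principal examples}\label{sec_examples}
The hypotheses of Theorem~\ref{thm_gaussian} can be checked in a space of smooth perturbations.

\begin{corollary}[Long memory outside the lineality space]\label{cor_long}
Let $\VV$ be a separable Hilbert space continuously embedded in $\HH$, with $p_\mu(v)\le C\norm v_\VV$ for $v\in\VV$ and some $C<\infty$. Let $\xi_0$ be a centred Gaussian element of $\VV$, with covariance $\Sigma$ in $\HH$. Suppose that each $a_j$ maps $\VV$ boundedly into itself, with operator norm $O(j^{d-1})$ on $\VV$ for some $d<1/2$.
\begin{enumerate}[label=(\roman*)]
\item The conclusions of Theorem~\ref{thm_gaussian} hold.
\item Suppose in addition that $a_j=b_j\Id$, where $\sum_jb_jz^j=(1-z)^{-d}$ and $0<d<1/2$. Put $v_n^2=\sum_{s\le n}(\sum_{t=1}^nb_{t-s})^2$, with $b_j=0$ for $j<0$, and $S_n=\sum_{t=1}^n(X_t-\mu)$. Then $S_n/v_n$ converges in law in $\HH$ to $N(0,\lambda^2\Sigma)$. For each $h\in\HH$, the process $\{\ip h{S_{\lfloor nr\rfloor}}/v_n\}_{0\le r\le1}$ converges in law in $D[0,1]$ to $\lambda\norm{\Sigma^{1/2}h}$ times a standard fractional Brownian motion with Hurst index $d+1/2$.
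\end{enumerate}
\end{corollary}
The corollary puts no condition on the position of the range of $\Sigma$ relative to $\lin(\CC)$. The leading fractional term can thus act in infinitely many constrained directions, which is impossible under independence \citep[Theorem~3]{Seo2026}.

\begin{example}[Quantiles, densities and covariance operators]\label{ex_cones}
For quantile functions, $\CC$ is the cone of nondecreasing functions in $L^2(0,1)$. If $\mu(u)-cu$ is nondecreasing for some $c>0$, then $p_\mu(v)\le\norm{v'}_\infty/c$ for smooth $v$, and we may take $\VV$ to be the Sobolev space $W^{2,2}(0,1)$. Dispersion, skewness and finer features of shape can then all have long memory.

For densities, $\CC$ is the nonnegative cone of $L^2(0,1)$. If $\mu$ is a density with $\mu\ge c>0$, take $\VV=\{v\in W^{1,2}(0,1):\int v=0\}$. The integral of $X_t$ has the same variance as that of $\lambda Y_t$, namely zero, so $X_t$ is a density.

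For covariance operators, $\CC$ is the cone of nonnegative self-adjoint Hilbert--Schmidt operators. If $\mu$ is injective and of trace class, let $\VV$ consist of the operators $\mu^{1/2}D\mu^{1/2}$ with $D$ self-adjoint and Hilbert--Schmidt, normed by the Hilbert--Schmidt norm of $D$. Then $p_\mu(v)\le\norm D_\op\le\norm v_\VV$. Since $\E\tr X_t=\tr\mu$, the observations are of trace class.
\end{example}

\begin{example}[Cyclical long memory]\label{ex_cyclical}
In any of these settings, take $a_j=(j+1)^{d-1}\cos(j\omega)\Id$, where $0<d<1/2$ and $0<\omega<\pi$. Corollary~\ref{cor_long}(i) gives an admissible model. If $h\in\CC^*$ and $\Sigma h\ne0$, summation by parts shows that the autocovariances of $\ip h{X_t}$ are $k^{2d-1}\{C_h\cos(k\omega)+o(1)\}$ with $C_h>0$. Their negative parts are not summable. By Proposition~\ref{prop_stable}(ii), no admissible linear process with i.i.d.\ innovations has these autocovariances.
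\end{example}

\section{Discussion and concluding remarks}\label{sec_discussion}
The conflict between cone constraints and stationary long memory comes from the assumptions on the innovations. For scalar filters, independence, or a conditional volatility bounded away from zero in the sense of Proposition~\ref{prop_stable}(i), forces absolute summability. With general martingale differences, the restriction for typical signs weakens to a logarithmic rate for the tail sums of squares.

In applications, a smooth Gaussian long-memory specification of sufficiently small scale may be read as the exact second-order description of a valid constrained process, with the same linear forecasts. Inference for such a process should allow for conditional heteroskedasticity. The results concern stationary levels, and they do not restore the stochastic trends excluded by \citet{Beare2017} and \citet[Theorem~4]{Seo2026}.

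Two questions remain open here. We have no explicit necessary and sufficient condition for an individual filter with arbitrary signs. Also, although the discarding rule started from rest is explicit, its stationary version is obtained by compactness, and we do not know whether the rule itself converges as the starting date recedes.

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Proofs of the main results}\label{app_proofs}

\begin{proof}[Proof of Theorem~\ref{thm_damping}]
Let $\KK$ be the set of sequences $(x_k)_{k\ge0}$ in $\HH$ such that $\mu+x_k\in\CC$ for every $k$. It is closed and convex, contains zero, and is preserved by the left shift. Write $\GG_t=\sigma(\xi_s:s\le t)$ and $\bxi_t=(\xi_t,\xi_{t-1},\ldots)$. We prove part~(i) in three steps.

\emph{The rule started from rest.}
Put $\chi_t=0$ for $t\le0$. For $t\ge1$, define recursively
\[
z_{t,k}=\sum_{j\ge1}a_{j+k}\chi_{t-j}\xi_{t-j}\qquad(k\ge0),
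\]
and set $\chi_t=1$ if both sequences $(z_{t,k}\pm a_k\xi_t)_{k\ge0}$ belong to $\KK$, and $\chi_t=0$ otherwise. If $(z_{t,k})_k\in\KK$, then $(z_{t,k}+\chi_ta_k\xi_t)_k\in\KK$ for either value of $\chi_t$. The left shift of the latter sequence is $(z_{t+1,k})_k$. Since $z_{1,k}=0$, induction gives
\begin{equation}\label{eq_rest}
\mu+\sum_{j\ge0}a_j\chi_{t-j}\xi_{t-j}\in\CC\qquad(t\ge1).
\end{equation}
We have $\chi_t=f_t(\bxi_t)$, where $f_t$ is measurable and even in its first argument, and $f_t=0$ for $t\le0$.

\emph{The probability of discarding.}
Put $\xi'_t=(2\chi_t-1)\xi_t$ for $t\in\ZZ$. Given $\GG_{t-1}$, the values of $\xi_t$ for which $\chi_t=0$ form a symmetric set. Changing sign on a symmetric set preserves a symmetric law. Thus $\xi'_t$ is $\GG_t$-measurable, is independent of $\GG_{t-1}$, and has the law of $\xi_0$. Since $\chi_s\xi_s=(\xi_s+\xi'_s)/2$ for every $s\in\ZZ$,
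\[
z_{t,k}\pm a_k\xi_t
=\frac12\Bigl(\pm a_k\xi_t+\sum_{j\ge1}a_{j+k}\xi_{t-j}\Bigr)
+\frac12\Bigl(\pm a_k\xi_t+\sum_{j\ge1}a_{j+k}\xi'_{t-j}\Bigr).
\]
Each of $(\pm\xi_t,\xi_{t-1},\xi_{t-2},\ldots)$ and $(\pm\xi_t,\xi'_{t-1},\xi'_{t-2},\ldots)$ has the law of $\bxi_0$. Each of the four bracketed sequences, indexed by $k$, therefore lies outside $\KK$ with probability $\delta$. If all four lie in $\KK$, convexity gives $\chi_t=1$. Hence $\PP(\chi_t=0)\le4\delta$ for $t\ge1$.

\emph{A stationary version.}
Let $\nu$ be the law of $\bxi_0$, and put $g_{N,j}=N^{-1}\sum_{t=1}^Nf_{t-j}$. Since $L^1(\nu)$ is separable, $g_{N,0}$ converges along a subsequence, in the weak-star topology of $L^\infty(\nu)$, to some $f$. We may choose $f$ to take values in $[0,1]$ and to be even in its first argument. It satisfies $\int f\,\mathrm d\nu\ge1-4\delta$. Because $|g_{N,j}-g_{N,0}|\le j/N$, each $g_{N,j}$ has the same limit. Define $\sigma_t=f(\bxi_t)$ and $\varepsilon_t=\sigma_t\xi_t$. Evenness gives $\E(\varepsilon_t\mid\GG_{t-1})=0$, so this is a causal martingale model.

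Shift time in \eqref{eq_rest} so that $t$ becomes $0$, and average over $t=1,\ldots,N$. By convexity,
\[
X^{N}:=\mu+\sum_{j\ge0}g_{N,j}(\bxi_{-j})\,a_j\xi_{-j}\in\CC\quad\text{almost surely}.
\]
Along the subsequence, the $j$th term converges weakly in $L^2(\Omega;\HH)$ to $a_j\varepsilon_{-j}$. The terms are orthogonal, by evenness, and have second moments at most $\E\norm{a_j\xi_0}^2$. The tails of the series are therefore small uniformly in $N$, and $X^N\to X_0$ weakly. The $\CC$-valued elements of $L^2(\Omega;\HH)$ form a closed convex set, which is weakly closed. Hence $X_0\in\CC$ almost surely, and stationarity completes part~(i).

For part~(ii), put $U_i=\sum_{j\ge i}b_j\xi_{-j}$, so that $U_i\to0$ almost surely. For fixed $k$, the weights $w_j=b_{j+k}/b_j$ are nondecreasing in $j$ and lie in $(0,1]$. Summation by parts gives
\[
\sum_{j\ge0}b_{j+k}\xi_{-j}=w_0U_0+\sum_{i\ge1}(w_i-w_{i-1})U_i,
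\]
which lies in the closed convex hull of $0,U_0,U_1,\ldots$. Thus $\delta\le\PP(\mu+U_i\notin\CC\text{ for some }i)$.

We bound this by L\'evy's reflection argument. Fix $n$, and let $E_i$ be the event that $i$ is the largest index in $\{0,\ldots,n\}$ with $\mu+U_i\notin\CC$. The element $U_0-U_i$ is symmetric and independent of $\GG_{-i}$, while $E_i$ and $U_i$ are $\GG_{-i}$-measurable. On $E_i$, at least one of $\mu+U_i\pm(U_0-U_i)$ lies outside $\CC$. Hence $\PP(E_i)\le2\,\PP(E_i,\ \mu+U_0\notin\CC)$. Sum over $i$ and let $n\to\infty$.
\end{proof}

The next proof uses the Borell--Tsirelson--Ibragimov--Sudakov inequality \citep[Theorem~2.1.1]{AdlerTaylor2007}. If a centred Gaussian process on a countable set has an almost surely finite supremum $Z$ and variances at most $v$, then $\E Z<\infty$ and
\begin{equation}\label{eq_borell}
\PP(Z>\E Z+r)\le\exp\{-r^2/(2v)\}\qquad(r>0).
\end{equation}
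This applies to $p_\mu$ evaluated at a centred Gaussian element, because $p_\mu(x)$ is the supremum of $\pm\ip hx$ over a countable dense subset of $\CC^*_\mu$.

\begin{proof}[Proof of Theorem~\ref{thm_gaussian}]
The result just quoted gives $\bar p<\infty$. Put
\[
\beta=\{1/(2\lambda)-\bar p\}^2/(2A),\qquad \rho=(72\cdot2^{-\beta})^{1/2}.
\]
The bound on $\lambda$ gives $1/(2\lambda)>\bar p$ and $\beta\ge25/2$, so $\rho\le1/4$. We first realize most of a given covariance, and then realize the remainder by iteration.

\emph{One stage.}
Let $w>0$, put $s=2\lambda w$, and let $0\preceq\Gamma\preceq s^2\Sigma$. Take i.i.d.\ $N(0,\Gamma)$ elements $\zeta_t$, and put $Z_k=\sum_{j\ge0}a_{j+k}\zeta_{-j}$. The covariance of $Z_k$ is dominated by that of $sY_0$. Thus $sY_0$ has the law of $Z_k$ plus an independent centred Gaussian element, and Jensen's inequality gives $\E\,p_\mu(Z_k)\le s\bar p$. Also $\var\ip h{Z_k}\le s^2\tau_k$ for $h\in\CC^*_\mu$. By \eqref{eq_borell} and \eqref{eq_log},
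\[
\PP(w\mu+Z_k\notin\CC)\le\PP\{p_\mu(Z_k)>w\}
\le\exp\Bigl\{-\frac{(w-s\bar p)^2\log(k+2)}{2s^2A}\Bigr\}=(k+2)^{-\beta}.
\]
The sum over $k\ge0$ is at most $3\cdot2^{-\beta}$. Theorem~\ref{thm_damping}(i), with mean $w\mu$, gives an admissible model with innovations $\sigma_t\zeta_t$ and $\E(1-\sigma_0)\le12\cdot2^{-\beta}$.

Let $\Gamma'=\Gamma-\cov(\sigma_0\zeta_0)$. We have $(1-\sigma_0^2)^2\le2(1-\sigma_0)$ and $\E\ip h{\zeta_0}^4=3\ip h{\Gamma h}^2$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq_residual}
0\le\ip h{\Gamma'h}=\E\{(1-\sigma_0^2)\ip h{\zeta_0}^2\}\le\rho\ip h{\Gamma h}\qquad(h\in\HH).
\end{equation}

\emph{Iteration.}
Start with $\Gamma_0=\lambda^2\Sigma$. At stage $n\ge0$, apply the preceding construction with $\Gamma=\Gamma_n$ and $w=2^{-n-1}$, and put $\Gamma_{n+1}=\Gamma'$. This is permitted because \eqref{eq_residual} gives inductively $\Gamma_n\preceq4^{-n}\lambda^2\Sigma=(2\lambda w)^2\Sigma$. Use independent Gaussian sequences $\{\zeta^{(n)}_t\}$ at the different stages, with $\zeta^{(0)}_t=\lambda\xi_t$. Denote the resulting multipliers, innovations and admissible processes by $\sigma^{(n)}_t$, $\varepsilon^{(n)}_t$ and $X^{(n)}_t$.

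The series $\varepsilon_t=\sum_{n\ge0}\varepsilon^{(n)}_t$ converges in mean square, and its covariance is $\sum_n(\Gamma_n-\Gamma_{n+1})=\lambda^2\Sigma$. It is a function of the present and past of the i.i.d.\ sequence $\{(\zeta^{(n)}_t)_{n\ge0}\}_{t\in\ZZ}$, and has conditional mean zero given the past of that sequence. It thus defines a causal martingale model $X_t$ with mean $\mu$. The difference $X_t-\sum_{n<N}X^{(n)}_t$ has mean $2^{-N}\mu$, and its centred part has second moment
\[
\sum_{j\ge0}\tr(a_j\Gamma_Na_j^*)\le4^{-N}\lambda^2\sum_{j\ge0}\E\norm{a_j\xi_0}^2 .
\]
Hence the difference tends to zero in mean square. Since $\CC$ is a closed convex cone, $X_t\in\CC$ almost surely.

Finally, $\varepsilon_t-\lambda\xi_t=-(1-\sigma^{(0)}_t)\zeta^{(0)}_t+\sum_{n\ge1}\varepsilon^{(n)}_t$ is a martingale difference sequence. Its two parts are independent and centred. The second has covariance $\Gamma_1$. The first has covariance at most $\Gamma_1$, because $(1-\sigma)^2\le1-\sigma^2$ on $[0,1]$. So $\cov(\varepsilon_0-\lambda\xi_0)\preceq2\rho\lambda^2\Sigma$. Expanding both sides of \eqref{eq_coupling} over the orthogonal innovations and using $2\rho\le17\cdot2^{-\beta/2}$ proves that inequality.
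\end{proof}

The proof of Theorem~\ref{thm_threshold} uses two lemmas. Fix $\{c_j\}$ as in that theorem and a sign sequence $\{s_j\}$. For $n=2^r$ and $K=n^4$, define the Hankel matrices $H_l$ and their weighted size $\psi_n$ by
\[
H_l=(s_{K+ln+i+i'})_{0\le i,i'<n}\quad(l\ge0),\qquad
\psi_n=n^{-1}\sum_{l\ge0}c_{K+ln}^2\norm{H_l}_\op^2 .
\]

\begin{lemma}[Irregular signs]\label{lem_signs}
For the Rudin--Shapiro signs, and for almost every sign sequence, $\psi_n\le n^{-1/4}$ for all sufficiently large $n=2^r$.
\end{lemma}
\begin{proof}
Monotonicity gives $\sum_lnc_{K+ln}^2\le T_0$. By induction, $|P_r|^2+|Q_r|^2=2n$ on the unit circle, and each block of Rudin--Shapiro signs of length $n$ that starts at a multiple of $n$ is the coefficient sequence of $\pm P_r$ or $\pm Q_r$. By Parseval's identity,
\[
\norm{H_l}_\op\le\sup_{|z|=1}\Bigl|\sum_{j=0}^{2n-1}s_{K+ln+j}z^j\Bigr|\le2(2n)^{1/2}.
\]
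Thus $\psi_n\le8T_0/n$.

For independent fair signs, a term of $\tr(H_l^4)$ indexed by $(i_1,i_2,i_3,i_4)$ has mean zero unless $i_1+i_2$ equals one of $i_2+i_3$, $i_3+i_4$ and $i_4+i_1$. Hence $\E\norm{H_l}_\op^4\le\E\tr(H_l^4)\le3n^3$, and $\E\psi_n\le\sqrt3\,T_0n^{-1/2}$. Markov's inequality and the Borel--Cantelli lemma, applied along $n=2^r$, complete the proof.
\end{proof}

\begin{lemma}[A necessary rate]\label{lem_rate}
Suppose that $\psi_n\le n^{-1/4}$ for all sufficiently large $n=2^r$, and put $b_j=s_jc_j$. Let $\{e_t\}$ be a strictly stationary real martingale difference sequence with $0<\E e_0^2<\infty$. If $\sum_{j\ge0}b_je_{t-j}\ge-1$ almost surely, then $T_k=O(1/\log k)$.
\end{lemma}
\begin{proof}
Choose $R$ so that $u_m=e_{-m}^21\{|e_{-m}|\le R\}$ has mean $\alpha>0$. Let $n=2^r$ be large, and put $K=n^4$ and $\theta=(\log n)/16$. Monotonicity gives $c_K\le(T_0/K)^{1/2}$, so $\theta nc_K\to0$. For $m\ge K$, define vectors in $\RR^n$, with coordinates $0\le i<n$, by
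\[
v_m(i)=b_{m+i},\qquad M_m=\sum_{m'\ge m}e_{-m'}v_{m'} .
\]
The coordinate $M_m(i)$ is the conditional expectation of $\sum_jb_je_{i-j}$ given $\{e_s:s\le-m\}$. Hence $M_m(i)\ge-1$ almost surely. Also $\norm{v_m}_\infty\le c_K$.

\emph{An upper bound from the constraint.}
Define
\[
\Phi(x)=\log\Bigl(n^{-1}\sum_ie^{-\theta x(i)}\Bigr),\qquad
\pi_m(i)=\frac{e^{-\theta M_m(i)}}{\sum_{i'}e^{-\theta M_m(i')}} .
\]
Then $\Phi(M_K)\le\theta$. Since $|\Phi(x)|\le\theta\norm x_\infty$, we also have $\E\Phi(M_m)\to0$ as $m\to\infty$ with $n$ fixed. For a probability vector $\pi$, let $\var_\pi(v)=\min_y\sum_i\pi(i)\{v(i)-y\}^2$. If $\pi'\ge\pi/2$ coordinatewise, then $\var_{\pi'}(v)\ge\var_\pi(v)/2$.

We can write $\Phi(M_m)-\Phi(M_{m+1})=\phi(\theta e_{-m})$, where
\[
\phi(y)=\log\sum_i\pi_{m+1}(i)e^{-yv_m(i)} .
\]
The function $\phi$ is convex, with $\phi(0)=0$ and $\phi'(0)=-\ip{\pi_{m+1}}{v_m}$. Its second derivative is the variance of $v_m$ under the weights proportional to $\pi_{m+1}(i)e^{-yv_m(i)}$. These weights are at least $e^{-2|y|c_K}\pi_{m+1}(i)$, and $2\theta Rc_K\le\log2$ for large $n$. Using Taylor's formula when $|e_{-m}|\le R$, and convexity otherwise, we obtain
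\[
\Phi(M_m)-\Phi(M_{m+1})\ge-\theta e_{-m}\ip{\pi_{m+1}}{v_m}+\tfrac14\theta^2u_m\var_{\pi_{m+1}}(v_m).
\]
The first term on the right has mean zero, because $\pi_{m+1}$ is bounded and depends only on $\{e_s:s<-m\}$. Taking expectations and summing gives
\begin{equation}\label{eq_upper}
\sum_{m\ge K}\E\{u_m\var_{\pi_{m+1}}(v_m)\}\le4/\theta .
\end{equation}

\emph{A lower bound from the signs.}
For $l\ge0$, let $B_l=\{K+ln,\ldots,K+(l+1)n-1\}$ and $m_l=K+(l+1)n$. Let $G_l$ be the event that
\[
n^{-1}\sum_iM_{m_l}(i)\le1\qquad\text{and}\qquad2\theta c_K\sum_{m\in B_l}|e_{-m}|\le\log2 .
\]
Chebyshev's and Markov's inequalities give
\[
\PP(G_l^c)\le T_K\E e_0^2+2\theta nc_K\E|e_0|/\log2,
\]
which tends to zero uniformly in $l$. For large $n$, it follows that $\E(u_m1_{G_l})\ge\alpha/2$ for all $l$ and $m$.

On $G_l$, the weights $\pi=\pi_{m_l}$ have two properties. First, Jensen's inequality gives $\sum_ie^{-\theta M_{m_l}(i)}\ge ne^{-\theta}$, while every term of this sum is at most $e^\theta$. Therefore
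\begin{equation}\label{eq_spread}
\norm\pi_2^2\le\max_i\pi(i)\le e^{2\theta}/n=n^{-7/8}.
\end{equation}
Second, $2\theta\norm{M_{m+1}-M_{m_l}}_\infty\le\log2$ for $m\in B_l$, so $\pi_{m+1}\ge\pi/2$.

Put $\gamma_l=c_{K+(l+2)n}$. For $m\in B_l$, every coordinate of $v_m$ has absolute value at least $\gamma_l$. Hence $|v_m(i)-v_m(i')|\ge\gamma_l|s_{m+i}-s_{m+i'}|$, and on $G_l$,
\[
\var_{\pi_{m+1}}(v_m)\ge\frac14\sum_{i,i'}\pi(i)\pi(i')\{v_m(i)-v_m(i')\}^2
\ge\frac{\gamma_l^2}2\Bigl[1-\Bigl\{\sum_i\pi(i)s_{m+i}\Bigr\}^2\Bigr].
\]
The squares in the last bracket sum over $m\in B_l$ to $\norm{H_l\pi}_2^2$, which is at most $n^{-7/8}\norm{H_l}_\op^2$ by \eqref{eq_spread}. Since $0\le u_m\le R^2$,
\[
\sum_{m\in B_l}\E\{u_m\var_{\pi_{m+1}}(v_m)\}
\ge\frac{\gamma_l^2}2\Bigl(\frac{n\alpha}2-R^2n^{-7/8}\norm{H_l}_\op^2\Bigr).
\]
Monotonicity gives $\sum_ln\gamma_l^2\ge T_{K+2n}$ and $\sum_l\gamma_l^2\norm{H_l}_\op^2\le n\psi_n\le n^{3/4}$. Summing over $l$ and comparing with \eqref{eq_upper}, we find
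\[
\frac\alpha4\,T_{n^4+2n}\le\frac{64}{\log n}+\frac{R^2}2\,n^{-1/8}
\]
for all large $n=2^r$. As $T_k$ is nonincreasing, $T_k=O(1/\log k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_threshold}]
In part~(i), $Y_0$ has the law of $(\sum_jb_j^2)^{1/2}\xi_0$, so $p_\mu(Y_0)<\infty$ almost surely. Moreover, $\tau_k\le T_k\sup_{h\in\CC^*_\mu}\var\ip h{\xi_0}$. This supremum is finite, because $\E|\ip h{\xi_0}|\le\E\,p_\mu(\xi_0)<\infty$. Thus Theorem~\ref{thm_gaussian} applies.

For part~(ii), take signs that satisfy the conclusion of Lemma~\ref{lem_signs}, and consider an admissible martingale model. For $h\in\CC^*_\mu$, the variables $e_t=\ip h{\varepsilon_t}$ are stationary square-integrable martingale differences, and
\[
\sum_{j\ge0}s_jc_je_{t-j}=\ip h{X_t}-\ip h\mu\ge-1 .
\]
Since $T_k\log k$ is unbounded, Lemma~\ref{lem_rate} forces $e_t=0$ almost surely. Apply this to a countable dense subset of $\CC^*_\mu$. Every element of $\CC^*$ is a positive multiple of an element of $\CC^*_\mu$, so $\varepsilon_t\in(\CC^*)^\perp=\lin(\CC)$ almost surely.
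\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_stable}]
For part~(i), put $e_t=\ip h{\varepsilon_t}$ and $V_k=\ip h\mu+\sum_{j\ge k}b_je_{-j}$, so that $V_0\ge0$. Suppose that $V_k\ge x$ almost surely for a constant $x$. Conditioning on $\FF_{-k-1}$ gives $V_{k+1}\ge x$. Together with $V_{k+1}+b_ke_{-k}\ge x$, this yields $V_{k+1}-x\ge(b_ke_{-k})^-$. Conditioning again, and using the zero conditional mean of $e_{-k}$, gives $V_{k+1}\ge x+c|b_k|/2$. By induction, $V_k\ge(c/2)\sum_{j<k}|b_j|$. Now take expectations and let $k\to\infty$.

For part~(ii), put $\eta_j=\ip h{a_j\varepsilon_0}$ and $m_j=-\essinf\eta_j\ge0$. Theorem~1 of \citet{Seo2026} states that admissibility with i.i.d.\ innovations implies $\sum_jm_j\le\ip h\mu$. Since $(\eta_j+m_j)(\eta_{j+k}+m_{j+k})\ge0$ and each $\eta_j$ is centred,
\[
\cov(\ip h{X_0},\ip h{X_k})=\sum_{j\ge0}\E(\eta_j\eta_{j+k})\ge-\sum_{j\ge0}m_jm_{j+k}.
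\]
Finally, $\sum_{k\ge1}\sum_{j\ge0}m_jm_{j+k}\le(\sum_jm_j)^2/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_long}]
We have $\E\norm{a_j\xi_0}_\VV^2=O(j^{2d-2})$. The series for $Y_0$ therefore converges in mean square in $\VV$, and $p_\mu(Y_0)\le C\norm{Y_0}_\VV<\infty$ almost surely. Also $\tau_k\le C^2\sum_{j\ge k}\E\norm{a_j\xi_0}_\VV^2=O(k^{2d-1})$, which gives \eqref{eq_log}. This proves part~(i).

For part~(ii), we use Theorem~3.1 and Example~1 of \citet{DedeckerEtAl2011}. For a real stationary ergodic martingale difference sequence with variance $\eta<\infty$, they show that the partial sum process of its fractional filter, divided by $v_n$, converges in law in $D[0,1]$ to $\eta^{1/2}$ times a standard fractional Brownian motion with Hurst index $d+1/2$. Applying this to $\ip h{\varepsilon_t}$ proves the assertion for each $h$. The covariance of $S_n/v_n$ equals the trace-class operator $\lambda^2\Sigma$ for every $n$, so this sequence is tight in $\HH$. Convergence of all its scalar projections identifies the limit as $N(0,\lambda^2\Sigma)$.
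\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}
\bibitem[Abi Jaber et~al.(2025)]{AbiJaberEtAl2025}
Abi Jaber, E., Alfonsi, A. and Szulda, G. (2025). Weak solutions of stochastic Volterra equations in convex domains with general kernels. arXiv:2506.04911.
\bibitem[Adler and Taylor(2007)]{AdlerTaylor2007}
Adler, R.~J. and Taylor, J.~E. (2007). \emph{Random Fields and Geometry}. Springer.
\bibitem[Alfonsi(2025)]{Alfonsi2025}
Alfonsi, A. (2025). Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. \emph{Stochastic Process. Appl.} 181; arXiv:2302.07758.
\bibitem[Beare(2017)]{Beare2017}
Beare, B.~K. (2017). The Chang--Kim--Park model of cointegrated density-valued time series cannot accommodate a stochastic trend. \emph{Econ Journal Watch} 14, 133--137.
\bibitem[Borichev et~al.(2017)]{BorichevEtAl2017}
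Borichev, A., Sodin, M. and Weiss, B. (2017). Spectra of stationary processes on $\ZZ$. arXiv:1701.03407.
\bibitem[Bosq(2000)]{Bosq2000}
Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.
\bibitem[Dedecker et~al.(2011)]{DedeckerEtAl2011}
Dedecker, J., Merlev\`ede, F. and Peligrad, M. (2011). Invariance principles for linear processes with application to isotonic regression. \emph{Bernoulli} 17, 88--113.
\bibitem[Giraitis et~al.(2018)]{GiraitisEtAl2018}
Giraitis, L., Surgailis, D. and \v{S}karnulis, A. (2018). Stationary integrated ARCH($\infty$) and AR($\infty$) processes with finite variance. \emph{Econometric Theory} 34, 1159--1179.
\bibitem[Hajek(1985)]{Hajek1985}
Hajek, B. (1985). Mean stochastic comparison of diffusions. \emph{Z. Wahrsch. Verw. Gebiete} 68, 315--329.
\bibitem[Hammond and Sheffield(2013)]{HammondSheffield2013}
Hammond, A. and Sheffield, S. (2013). Power law P\'olya's urn and fractional Brownian motion. \emph{Probab. Theory Related Fields} 157, 691--719.
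\bibitem[Hannan(1973)]{Hannan1973}
Hannan, E.~J. (1973). The asymptotic theory of linear time-series models. \emph{J. Appl. Probab.} 10, 130--145.
\bibitem[Li et~al.(2020)]{LiEtAl2020}
Li, D., Robinson, P.~M. and Shang, H.~L. (2020). Long-range dependent curve time series. \emph{J. Amer. Statist. Assoc.} 115, 957--971.
\bibitem[Phillips and Solo(1992)]{PhillipsSolo1992}
Phillips, P.~C.~B. and Solo, V. (1992). Asymptotics for linear processes. \emph{Ann. Statist.} 20, 971--1001.
\bibitem[Rudin(1959)]{Rudin1959}
Rudin, W. (1959). Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 855--859.
\bibitem[Seo(2026)]{Seo2026}
Seo, W.-K. (2026). Admissibility of linear time series models under cone constraints. arXiv:2611.32414.
\bibitem[Seo et~al.(2026)]{SeoXuShang2026}
Seo, W.-K., Xu, J. and Shang, H.~L. (2026). Quantifying long-range dependence in object-valued time series. arXiv:2609.24153.
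\bibitem[Smirnov and Vershynin(2026)]{SmirnovVershynin2026}
Smirnov, G. and Vershynin, R. (2026). Discrepancy and Fisher information. arXiv:2605.13107.
\bibitem[Spencer(1977)]{Spencer1977}
Spencer, J. (1977). Balancing games. \emph{J. Combin. Theory Ser. B} 23, 68--74.
\bibitem[Zhang et~al.(2022)]{ZhangEtAl2022}
Zhang, C., Kokoszka, P. and Petersen, A. (2022). Wasserstein autoregressive models for density time series. \emph{J. Time Series Anal.} 43, 30--52.
\end{thebibliography}

\end{document}
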